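# Kernel Two-Sample Tests with Very Few Random Fourier Features: A Threshold at Exponential Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral regularized kernel two-sample test remains minimax optimal under a random Fourier feature (RFF) approximation, provided the number of features is a large enough power of the sample size $n$. The known sufficient number is polynomial even when the eigenvalues of the integral operator decay exponentially, although the problem then has only about $\log n$ degrees of freedom. We ask whether polynomially many features are needed. For every kernel with a log-concave spectral density, including the Gaussian kernel, they are not. With a pooled covariance estimate and a smaller regularization parameter, $n^{\epsilon}$ plain features attain the minimax rate for any $\epsilon>0$, and polylogarithmically many attain it up to logarithmic factors. This holds in every dimension, with no assumption on the support, tails or density of the data. We also show that exponential decay is the threshold. Under decay $e^{-i^{\gamma}}$ with any $\gamma<1$, the Gaussian kernel requires $n^{1/(2\theta)-o(1)}$ features, where $\theta$ is the smoothness of the likelihood ratio. The same argument gives the exact exponent under polynomial decay.

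## 1 Introduction

The two-sample problem is to decide whether $P=Q$ from $n$ observations of each distribution. Kernel tests compare the mean embeddings of $P$ and $Q$ in a reproducing kernel Hilbert space (RKHS) (Gretton et al., 2012). Hagrass et al. (2024) whiten the difference of the embeddings by a regularized covariance operator. Their test is minimax optimal when the likelihood ratio deviation lies in the range of $\mathcal T^\theta$, where $\mathcal T$ is the integral operator, but it takes cubic time.

Mukherjee and Sriperumbudur (2025) reduce this cost by replacing the kernel with $l$ random features. If the eigenvalues of $\mathcal T$ decay exponentially and $\theta>1/2$, they retain the minimax separation $\Delta\asymp\sqrt{\log n}/n$ when
$$l\gtrsim n^{\frac1{2\theta}}(\log n)^{1-\frac1{4\theta}}.$$
A simple heuristic suggests that this is nearly necessary. An alternative may oscillate at frequencies to which the spectral distribution gives probability $\Delta^{1/(2\theta)}$, and with far fewer than $n^{1/(2\theta)}$ features none of them is drawn.

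However, a whitened statistic can exploit any linear combination of its features, including combinations with large cancellations. Can it detect an alternative at frequencies that were never drawn, and does the eigenvalue decay alone decide this? We show that exponential decay guarantees such extrapolation, and that no stretched exponential decay does.

### 1.1 Contributions

(i) *An operator inequality for plain RFF.* Under exponential decay and a log-concave spectral density, $l=\mu^{-\epsilon}$ features give $\mathcal T\preceq\mu^{-O(1)}\mathcal T_l+\mu I$, where $\mathcal T_l$ is the RFF approximation of $\mathcal T$. A weaker form holds down to $l=\operatorname{polylog}(1/\mu)$. The constants do not depend on the dimension (Section 4.3).

(ii) *Optimal tests with few features.* The minimax rate is attained with $n^\epsilon$ features, and up to logarithmic factors with $\operatorname{polylog}(n)$ features. One regularization parameter serves all $\theta\ge\theta_*$ (Section 4.4).

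(iii) *A threshold.* For the Gaussian kernel, the exponent of the required number of features is $0$ under exponential decay, $1/(2\theta)$ under stretched exponential decay, and $2\beta/(4\theta\beta+1)$ under decay $i^{-\beta}$ (Section 4.5).

### 1.2 Related work

The closest work is Mukherjee and Sriperumbudur (2025), whose discrepancy, regularizers and alternatives we use. Choi and Kim (2024) study RFF tests without whitening, and Choi et al. (2026) accelerate the unwhitened statistic by fast summation in low dimension. Li and Yuan (2026) study a whitened test with the exact kernel. Whitening by a covariance estimated from the test sample goes back to Harchaoui et al. (2007), and for Fourier features to Epps and Singleton (1986). Chwialkowski et al. (2015) use analyticity to obtain consistency from finitely many random frequencies.

In kernel approximation, Avron et al. (2017) show that a constant-factor spectral approximation at level $\mu$ can require order $1/\mu$ plain Gaussian features. The usual remedy changes the sampling distribution (Bach, 2017; Erdélyi et al., 2020). We keep the distribution and give up the constant factor. Ming and Yu (2025, 2026) prove fast convergence of random Fourier expansions of regular functions on bounded domains. Our hypothesis concerns only eigenvalues, and allows data without any moments.

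Several ideas in the proof are borrowed. The reduction to sparse exponential sums by column selection appears in Avron et al. (2019), and we carry it out by volume sampling (Deshpande et al., 2006). Lemma A.2 follows Turán's (1984) power sum method, with an auxiliary polynomial of Halász's type. Lemma A.3 is a discrete relative of the dilation inequality of Nazarov et al. (2002). That geometric approximability forces unique continuation is Bernstein's classical principle of quasi-analyticity.

Sections 2 and 3 fix the notation and the problem. Section 4 states the results, and Section 5 discusses their computational consequences. Proofs are in Section 7, with auxiliary results in the appendix.

## 2 Definitions, notations, and preliminaries

Let $\Xi$ be a symmetric probability measure on $\mathbb R^d$, and let $K(x,x')=\int\cos\langle\omega,x-x'\rangle\,d\Xi(\omega)$. For i.i.d. $\omega_1,\dots,\omega_l\sim\Xi$, the feature map of Rahimi and Recht (2007) is
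$$\Phi(x)=l^{-1/2}\big(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\big)_{j\le l},\qquad K_l(x,x')=\Phi(x)^\top\Phi(x').$$

Put $R=(P+Q)/2$ and $u=dP/dR-1$, so that $|u|\le1$ and $\int u\,dR=0$. We write $\|\cdot\|$ for the norm of $L^2(R)$ and $|\cdot|$ for the Euclidean norm.

Let $\Upsilon$ and $\Upsilon_l$ be the integral operators of $K$ and $K_l$ on $L^2(R)$, and let $J$ be the projection onto mean-zero functions. Define $\mathcal T=J\Upsilon J$ and $\mathcal T_l=J\Upsilon_lJ$. The decreasing eigenvalues $\lambda_i$ of $\mathcal T$ and $\nu_i$ of $\Upsilon$ interlace: $\nu_{i+1}\le\lambda_i\le\nu_i$. Let $\mathcal N_1(\lambda)=\sum_i\lambda_i/(\lambda_i+\lambda)$.

For $v\in L^2(R)$ put $F_v(\omega)=\int e^{\mathrm i\langle\omega,x\rangle}v(x)\,dR(x)$. Then
$$|F_v|\le\|v\|,\qquad\langle\Upsilon v,v\rangle=\int|F_v|^2d\Xi,\qquad\langle\Upsilon_lv,v\rangle=\frac1l\sum_{j\le l}|F_v(\omega_j)|^2.\tag{1}$$

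For a regularizer $g_\lambda$, the approximate spectral regularized discrepancy of Mukherjee and Sriperumbudur is
$$\eta_{\lambda,l}=4\langle\mathcal T_l\,g_\lambda(\mathcal T_l)u,u\rangle .$$

## 3 Problem setup

We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. For unequal samples, take $n$ to be the smaller size. Fix a level $\alpha\in(0,1)$, a Type II error $\delta\in(0,1-\alpha)$, a radius $L>0$ and an eigenvalue envelope $(\bar\lambda_i)$. The alternatives are
$$\mathcal P_{\theta,\Delta}=\big\{(P,Q):\ \|u\|^2\ge\Delta,\ \ u=\mathcal T^\theta f\text{ with }\|f\|\le L,\ \ \lambda_i\le\bar\lambda_i\text{ for all }i\big\}.$$

Two consequences of this definition will be used. Splitting the spectrum at $t$ gives, for all $\mu,t>0$,
$$\mu\langle(\mathcal T+\mu I)^{-1}u,u\rangle\le\frac\mu t\|u\|^2+L^2t^{2\theta}.\tag{2}$$
If $\theta>1/2$, then $u$ is a centered RKHS function. Since $K(x,x)=1$, Hölder's inequality gives
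$$\|u\|_\infty\le2\|\mathcal T^{-1/2}u\|\le2L^{\frac1{2\theta}}\|u\|^{1-\frac1{2\theta}}.\tag{3}$$

The minimax rates of Hagrass et al. (2024) are $\sqrt{\log n}/n$ for $\lambda_i\asymp e^{-\tau i}$ with $\theta>\frac12$, and $n^{-4\theta\beta/(4\theta\beta+1)}$ for $\lambda_i\asymp i^{-\beta}$ with $\theta>\frac12-\frac1{4\beta}$.

## 4 Approximate spectral regularized test with few features

### 4.1 Construction of the test statistic and the test

Draw independent uniform signs $y_1,\dots,y_n$. Set $Z_i=X_i$ if $y_i=1$, and $Z_i=Y_i$ otherwise. The pairs $(Z_i,y_i)$ are i.i.d., with $Z_i\sim R$ and $\mathbb E[y_i\mid Z_i]=u(Z_i)$.

Let $\bar\Phi$ be the $n\times2l$ matrix with rows $\Phi(Z_i)-\frac1n\sum_j\Phi(Z_j)$. Define
$$\hat\Sigma=\tfrac1n\bar\Phi^\top\bar\Phi,\qquad H=\tfrac1n\bar\Phi\,g_\lambda(\hat\Sigma)\,\bar\Phi^\top,\qquad S(y)=\sum_{i\ne j}H_{ij}y_iy_j .$$
Then $4S(y)/n$ is the plug-in estimator of $\eta_{\lambda,l}$ with its diagonal removed.

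Draw $B\ge2/\alpha$ independent uniform sign vectors $\varepsilon^1,\dots,\varepsilon^B$, and reject when
$$1+\#\{k:S(\varepsilon^k)\ge S(y)\}\le\alpha(B+1).\tag{4}$$
If $P=Q$, then $y$ is uniform and independent of $H$. The test therefore has level $\alpha$ for all $n$, $l$ and $\lambda$.

Mukherjee and Sriperumbudur estimate the covariance on a separate subsample. We pool the data because we will take $\lambda\ll1/n$, where a held-out estimate need not control the variance. Pooling keeps $H$ bounded for every $\lambda$.

### 4.2 Assumptions

$(A_1)$ There are constants $C_1,C_2>0$ such that $C_1\le(x+\lambda)g_\lambda(x)\le C_2$ for all $x\in[0,1]$ and $\lambda>0$.

$(A_2)$ $\Xi$ has a log-concave density.

The Tikhonov and Showalter regularizers satisfy $(A_1)$. Assumption $(A_2)$ holds for Gaussian kernels of any bandwidth, for the kernel $\prod_j(1+(x_j-x'_j)^2)^{-1}$, and for sinc kernels.

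### 4.3 Approximation of the integral operator

The following result, proved in Section 7.1, is the basis of the positive answer.

**Theorem 1 (Extrapolation by plain RFF).** *Suppose $(A_2)$ holds and $\lambda_i\le Ae^{-\tau i}$ for all $i$. There is $c\ge1$, depending only on $A$ and $\tau$, with the following property. If $m\ge c$ and $m^c\le l\le e^m$, then with probability at least $1-l^{-1/4}$,*
$$\mathcal T\preceq e^{bm}\,\mathcal T_l+e^{-m}I,\qquad\text{where } b=c\Big(\frac m{\log l}\Big)^c .$$

For example, take $l$ large and $m=l^{1/c}$. Then every function in the unit ball of the RKHS lies within $\exp(-l^{1/c}/2)$, in $L^2(R)$, of the span of the features and the constants. The Monte Carlo rate is $l^{-1/2}$.

**Remark 1.** (i) The eigenvalue condition does not restrict where the mass of $R$ lies. It holds for atoms with geometric weights at arbitrary positions. For the Gaussian kernel it also holds for finite mixtures of normal laws on arbitrary lines in $\mathbb R^d$.

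(ii) Some assumption on $\Xi$ is needed. Let $\Xi(\{j\})\propto e^{-|j|}$ on $\mathbb Z$, and let $R$ be uniform on $[0,2\pi]$. Then $\cos(jx)$ is an eigenfunction of $\mathcal T$ with eigenvalue $\Xi(\{j\})$, and $\mathcal T_l$ annihilates it unless $\pm j$ is drawn. The conclusion of Theorem 1 then requires $l\gtrsim e^m$.

### 4.4 Separation boundary under exponential decay

The next result is proved in Section 7.2.

**Theorem 2 (Few features suffice).** *Suppose $(A_1)$ and $(A_2)$ hold and $\bar\lambda_i=Ae^{-\tau i}$. Fix $\theta_*\in(0,1]$. There are constants $c=c(A,\tau,\theta_*)$ and $C=C(A,\tau,\alpha,\delta,C_1,C_2)$ with the following property. Let*
$$(\log n)^c\le l\le n,\qquad b=c\Big(\frac{\log n}{\log l}\Big)^c,\qquad\lambda=n^{-b},$$
*and for $\theta\ge\theta_*$ let*
$$\Delta=\begin{cases}C\sqrt{b\log n}/n,&\theta>1/2,\\ Cb\log n/n,&\theta\le1/2.\end{cases}$$
*For all $n$ beyond a threshold that does not depend on $d$, $\Xi$ or $l$, and all $(P,Q)\in\mathcal P_{\theta,\Delta}$:*

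*(i) $\eta_{\lambda,l}\ge2C_1\|u\|^2$ with probability at least $1-l^{-1/4}$;*

*(ii) the test (4) has power at least $1-\delta$.*

With $l=\lceil n^\epsilon\rceil$, the factor $b$ is bounded, so the test attains $\sqrt{\log n}/n$ for every $\theta>1/2$. With $l=\lceil(\log n)^c\rceil$, it attains $\operatorname{polylog}(n)/n$.

The parameter $\lambda$ does not depend on $\theta$, so no aggregation is needed. By comparison, the adaptive test of Mukherjee and Sriperumbudur (2025, Theorem 10) is guaranteed only with at least $n^2\log n$ features, and loses a $\log\log n$ factor. For $\theta<1/2$, Theorem 2 also improves their rate $(\log n/n)^{2\theta}$.

**Remark 2.** The usual lower bound applies to our class. Suppose some $R$ satisfying the envelope has $\lambda_i\gtrsim e^{-\tau'i}$ for some $\tau'$. For the Gaussian kernel, a normal law of small variance on a line does. Take $u=\sqrt{\Delta/k}\sum_{i\le k}\pm\phi_i$ with random signs, where the $\phi_i$ are eigenfunctions of $\mathcal T$ and $k$ is a small multiple of $\log n$. For $\Delta\le\sqrt k/n$ and large $n$, the pairs $(1\pm u)R$ belong to $\mathcal P_{\theta,\Delta}$, with positivity following from the first inequality in (3). The mixture likelihood ratio has second moment $\mathbb E(1+\langle u,u'\rangle)^{2n}\le e^{2n^2\Delta^2/k}$. Hence no test improves on $\sqrt{\log n}/n$.

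### 4.5 Slower eigenvalue decay

We first record what a standard Monte Carlo argument gives without $(A_2)$. The proof is in Section 7.3.

**Proposition 3.** *Suppose $(A_1)$ holds, and consider either of the cases*

*(i) $\bar\lambda_i=Ae^{-\tau i^\gamma}$, $\gamma>0$, $\theta>\frac12$ and $\Delta=C(\log n)^{1/(2\gamma)}/n$;*

*(ii) $\bar\lambda_i=Ai^{-\beta}$, $\beta>1$, $\theta>\frac12-\frac1{4\beta}$ and $\Delta=Cn^{-4\theta\beta/(4\theta\beta+1)}$.*

*Let $\lambda=c\Delta^{1/(2\theta)}$ and $l\ge1/\lambda$. If $c$ is small enough and $C$ and $n$ are large enough, the test has power at least $1-\delta$ on $\mathcal P_{\theta,\Delta}$.*

For every $\gamma<1$, the exponent of this feature count cannot be improved. The proof is in Section 7.4.

**Theorem 4 (Polynomially many features are necessary).** *Let $K(x,x')=e^{-(x-x')^2/2}$ on $\mathbb R$, and let $\bar\lambda_i=Ae^{-\tau i^\gamma}$ with $\gamma\in(0,1)$ and $A,\tau>0$. Fix $\theta>0$ and $a,\zeta\in(0,1)$, and put $\Delta=n^{-a}$. For large $n$ there are $(P_n,Q_n)\in\mathcal P_{\theta,\Delta}$ such that, whenever $l\le\Delta^{-(1-\zeta)/(2\theta)}$:*

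*(i) with probability tending to one, $\int\Phi\,dP_n=\int\Phi\,dQ_n$, so that $\eta_{\lambda,l}=0$ for every $\lambda$ and every regularizer;*

*(ii) under $(A_1)$, for any fixed $b$ and any $\lambda\in[n^{-b},1]$, the power of the test (4) is at most $\alpha+o(1)$.*

The alternatives are fixed before the features are drawn. On the event in (i), the sample-split statistic of Mukherjee and Sriperumbudur also has conditional mean zero. Every polynomial envelope dominates a stretched exponential one, so the theorem applies to polynomial envelopes too.

Let $e^*$ be the infimum of those $e>0$ for which the test, with $l=\lceil n^e\rceil$ and some $\lambda\in[n^{-O(1)},1]$, attains the rate listed below.

**Corollary 5 (Exact feature exponents).** *For the Gaussian kernel on $\mathbb R$, under $(A_1)$:*

| Envelope | Smoothness | Rate | $e^*$ |
|---|---|---|---|
| $Ae^{-\tau i}$ | $\theta>\frac12$ | $\sqrt{\log n}/n$ | $0$ |
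| $Ae^{-\tau i^\gamma}$, $0<\gamma<1$ | $\theta>\frac12$ | $(\log n)^{1/(2\gamma)}/n$ | $\frac1{2\theta}$ |
| $Ai^{-\beta}$, $\beta>1$ | $\theta>\frac12-\frac1{4\beta}$ | $n^{-4\theta\beta/(4\theta\beta+1)}$ | $\frac{2\beta}{4\theta\beta+1}$ |

The upper bounds are Theorem 2 and Proposition 3. For the lower bounds, apply Theorem 4 with $\zeta$ small and $a$ just below the exponent of the rate. The previously known sufficient exponents in the first and third rows were $\frac1{2\theta}$ and $\frac{2(\beta+1)}{4\theta\beta+1}$.

## 5 Computational complexity of the test

Put $\Psi=n^{-1/2}\bar\Phi\,g_\lambda^{1/2}(\hat\Sigma)$. Then $S(y)=|\Psi^\top y|^2-\|\Psi\|_F^2$, so the calibrated test takes $O(nld+nl^2+l^3+Bnl)$ arithmetic operations.

Fix $d$ and $B$. Under exponential decay, the minimax rate costs $O(n^{1+2\epsilon})$ operations, compared with $O(n^{1+1/\theta}\log^2n)$ in Mukherjee and Sriperumbudur (2025). The matrix $\hat\Sigma+\lambda I$ then has polynomial condition number. The rate $\operatorname{polylog}(n)/n$ costs $n\operatorname{polylog}(n)$ operations, but the condition number may be as large as $\exp(\operatorname{polylog}n)$. Under polynomial decay, the test is subcubic throughout the range $\theta>\frac12-\frac1{4\beta}$.

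## 6 Conclusion

For the Gaussian kernel and envelopes $e^{-\tau i^\gamma}$, the separation rate changes only by logarithmic factors as $\gamma$ falls below one. The exponent of the required number of features jumps from $0$ to $1/(2\theta)$.

The results have limits. The constant $c$ in Theorem 1 is large, and we have not optimized it. The Laplace kernel does not satisfy $(A_2)$. Theorem 4 is a worst-case statement with $R$ depending on $n$, so particular distributions with slower decay, such as multivariate normal laws, may need far fewer features. We also do not know the exponent for the pooled test when $\lambda$ may be smaller than every power of $1/n$.

## 7 Proofs

### 7.1 Proof of Theorem 1

All constants in this proof depend only on $A$ and $\tau$. Put $\sigma=\min(\tau,1)/4$ and $\epsilon=\sigma/50$. Let $D=D(\epsilon)$ be as in Lemma A.2, and put $\kappa=\epsilon/(D+1)$.

**Step 1: propagation of smallness.** We claim that there is $C_0$ with the following property. If $\|v\|\le1$, $a\ge C_0$ and $C_0\log a\le s\le a/2$, then
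$$\Xi(|F_v|>e^{-a})\le e^{-s}\quad\Longrightarrow\quad\Xi(|F_v|>e^{-a/3})\le e^{-(1+\kappa/2)s}.\tag{5}$$

Let $k=\lceil a/\sigma\rceil$ and $M=(D+1)k$. For $C_0$ large, interlacing gives $(k+1)\sum_{i>k}\nu_i\le e^{-2\sigma k}\le e^{-2a}$. By Lemma A.1 and Markov's inequality, some exponential sum $p$ with at most $k$ terms satisfies
$$\Xi(|F_v-p|>e^{-a/2})\le e^{-a}.$$
Define
$$E=\{|p|>2e^{-a/2}\},\qquad E'=\{|p|>2\sqrt M\,e^{5\epsilon k-a/2}\}.$$
The hypothesis of (5) gives $\Xi(E)\le e^{-s}+e^{-a}\le2e^{-s}$.

Take $\omega\in E'$ and any $\omega'\in\mathbb R^d$. The sequence $j\mapsto p(\omega+\frac jM(\omega'-\omega))$ is a power sum with at most $k$ unimodular nodes. By Lemma A.2, one of these points with $\kappa\le j/M\le1$ lies in $E$. For $C_0$ large we have $2Me^{-s}\le1$, so Lemma A.3 gives $\Xi(E')\le(2Me^{-s})^{1+\kappa}$.

Since $5\epsilon k\le a/10+1$, for large $a$ we have $2\sqrt Me^{5\epsilon k-a/2}+e^{-a/2}\le e^{-a/3}$. Therefore
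$$\Xi(|F_v|>e^{-a/3})\le\Xi(E')+e^{-a}\le(4M^2+1)e^{-(1+\kappa)s}.$$
As $M=O(a)$ and $s\ge C_0\log a$, this proves (5).

**Step 2: parameters.** Put $s_j=\frac12(1+\kappa/2)^j\log l$, and let $N$ be the least integer with $s_N\ge2m$. Put
$$a_j=2m\cdot3^{N-j},\qquad\rho=\frac{e^{-2a_0}}{2l}.$$
With $c_1=\log3/\log(1+\kappa/2)$, we have $a_0\le6m(4m/\log l)^{c_1}$ and $\log(1/\rho)\le3a_0$. Exponential decay gives $\sum_i\nu_i/(\nu_i+\rho)=O(a_0)$. If $c$ is large enough, the hypotheses on $m$ and $l$ therefore imply
$$2m\ge C_0,\qquad s_0\ge C_0\log a_0,\qquad\rho\ge e^{-bm},\qquad\sum_i\frac{\nu_i}{\nu_i+\rho}\le\frac{l^{1/4}}2.\tag{6}$$

**Step 3: the initial set.** Work in complex $L^2(R)$. Define
$$e_\omega(x)=e^{-\mathrm i\langle\omega,x\rangle},\qquad W_l=\sum_{j\le l}e_{\omega_j}\otimes e_{\omega_j},\qquad q(\omega)=\langle(W_l+l\rho I)^{-1}e_\omega,e_\omega\rangle .$$
Draw one more frequency $\omega_{l+1}$. The Sherman–Morrison formula and exchangeability give
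$$\mathbb E\frac{q(\omega_{l+1})}{1+q(\omega_{l+1})}=\frac{\mathbb E\operatorname{Tr}\big[W_{l+1}(W_{l+1}+l\rho I)^{-1}\big]}{l+1}\le\frac1l\sum_i\frac{\nu_i}{\nu_i+\rho}.$$
The inequality is Jensen's: the trace is concave in $W_{l+1}$, and $\mathbb EW_{l+1}=(l+1)\Upsilon$.

By (6), $\mathbb E\,\Xi(q>1)\le l^{-3/4}$. So with probability at least $1-l^{-1/4}$ we have $\Xi(q>1)\le l^{-1/2}=e^{-s_0}$. Fix features for which this holds.

**Step 4: iteration.** Let $v$ be a mean-zero unit vector with $\langle\mathcal T_lv,v\rangle\le\rho$. On $\{q\le1\}$, the Cauchy–Schwarz inequality gives
$$|F_v(\omega)|^2\le q(\omega)\,\langle(W_l+l\rho I)v,v\rangle\le2l\rho=e^{-2a_0}.$$
Thus $\Xi(|F_v|>e^{-a_0})\le e^{-s_0}$.

For $j<N$ we have $s_j<2m\le a_j/2$. By (6), implication (5) applies at each $(a_j,s_j)$ with $j<N$, and yields $\Xi(|F_v|>e^{-2m})\le e^{-2m}$. By (1),
$$\langle\mathcal Tv,v\rangle\le e^{-4m}+e^{-2m}\le e^{-m}.$$

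If instead $\langle\mathcal T_lv,v\rangle>\rho$, then $\langle\mathcal Tv,v\rangle\le1\le e^{bm}\langle\mathcal T_lv,v\rangle$. Both operators annihilate constants, so the theorem follows. ∎

### 7.2 Proof of Theorem 2

Define the ridge approximation error
$$\mathcal E=\lambda\langle(\mathcal T_l+\lambda I)^{-1}u,u\rangle=\min_{w\in\mathbb R^{2l}}\big\{\|u-J(w^\top\Phi)\|^2+\lambda|w|^2\big\}.\tag{7}$$

Apply Theorem 1 with $m=(2/\theta_*)\log n$, and call its exponent $b_0$. Put $\mu=e^{-m}$ and $\rho=e^{-b_0m}$. If $c$ and $n$ are large enough, the hypotheses of Theorem 1 hold and $\lambda\le2\mu\rho$.

On the event of Theorem 1, $\mathcal T+\mu I\preceq\rho^{-1}(\mathcal T_l+2\mu\rho I)$. Taking inverses,
$$\lambda(\mathcal T_l+\lambda I)^{-1}\preceq2\mu\rho(\mathcal T_l+2\mu\rho I)^{-1}\preceq2\mu(\mathcal T+\mu I)^{-1}.$$
Use (2) with $t=n^{-1/\theta_*}$. Since $\|u\|^2\ge1/n$, we obtain $\mathcal E\le2(1+L^2)\|u\|^2/n$. By $(A_1)$, $\eta_{\lambda,l}\ge4C_1(\|u\|^2-\mathcal E)$, which proves (i).

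For (ii), apply Lemma A.4 with $\mathcal N=C'b\log n\ge\mathcal N_1(\lambda)$, where $C'=C'(A,\tau)$. Condition (a) has just been verified for large $n$, and (b) holds by the choice of $\Delta$. If $\theta\le1/2$, condition (c) follows from $\|u\|_\infty\le1$. If $\theta>1/2$, it follows from (3), because
$$\frac{\mathcal N\|u\|_\infty^2}{n\|u\|^2}\le4L^{1/\theta}\mathcal N\,n^{\frac1{2\theta}-1}\to0 .\qquad∎$$

### 7.3 Proof of Proposition 3

Let $v=(\mathcal T+\lambda I)^{-1}u$, and take $w=\int v\,\Phi\,dR$ in (7). Then $J(w^\top\Phi)=\mathcal T_lv$ and $|w|^2=\langle\mathcal T_lv,v\rangle$. The operator $\mathcal T_l$ is an average of $l$ i.i.d. operators between $0$ and $I$, with mean $\mathcal T$. Hence
$$\mathbb E\,\mathcal E\le\lambda^2\|v\|^2+(l^{-1}+\lambda)\langle\mathcal Tv,v\rangle\le2\lambda\langle(\mathcal T+\lambda I)^{-1}u,u\rangle .$$
By (2) with $t=\sqrt c\,\Delta^{1/(2\theta)}$, this is at most $2(\sqrt c+L^2c^\theta)\|u\|^2$. For small $c$, Markov's inequality gives condition (a) of Lemma A.4.

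In both cases $n\lambda\to\infty$, which gives (c). Finally, $\mathcal N_1(\lambda)=O((\log n)^{1/\gamma})$ in case (i), and $\mathcal N_1(\lambda)=O(\lambda^{-1/\beta})$ in case (ii). This gives (b) for large $C$. ∎

### 7.4 Proof of Theorem 4

Fix $\gamma<p<q<q'<1$, an integer $j\ge\theta+1$, and $0<\epsilon<\min\{\zeta/3,\theta/(6j)\}$. Put $\epsilon'=\epsilon\pi/(j+2)$. For a sequence $f$ on $\mathbb Z$, write $\hat f(t)=\sum_kf_ke^{\mathrm ikt}$, and write $|f|_2$ for its unweighted $\ell^2$ norm. Supports are taken modulo $2\pi$. Constants do not depend on $n$, and $n$ is large.

**Step 1: construction.** Following Ingham (1934), let
$$\psi_k=\prod_{i\ge1}\operatorname{sinc}^2\big(\epsilon''i^{-1/q'}k\big),\qquad\operatorname{sinc}x=\frac{\sin x}x .$$
This is the characteristic function of a convergent sum of independent uniform variables. For small $\epsilon''$, the function $\hat\psi$ is therefore supported in $[-\epsilon',\epsilon']$. At least $\lfloor(\epsilon''|k|/2)^{q'}\rfloor$ factors are at most $1/4$, so $0\le\psi_k\le Ce^{-|k|^q}$. Also $\psi_0=1$.

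Let $r$ be the convolution of $\psi$ with $(e^{-|k|^p})_k$, normalized to sum to one. Then $\hat r$ is supported in $[-\epsilon',\epsilon']$. Subadditivity of $|k|^p$ gives $r_k\asymp e^{-|k|^p}$.

Define $h>0$ by
$$\mu:=e^{-\pi^2/(2h^2)}=\Delta^{(1-\epsilon)/(2\theta)},$$
so that $h^{-2}\asymp\log n$. Let $R=\sum_kr_k\delta_{hk}$, and identify functions on its support with sequences. Then $\Upsilon f=G*(rf)$, where $G_k=e^{-h^2k^2/2}$.

Poisson summation gives $\hat G(t)=\sqrt{2\pi}\,h^{-1}\sum_{i\in\mathbb Z}e^{-(t+2\pi i)^2/(2h^2)}$. Hence
$$\mu\le\hat G\le\mu^{1-3\epsilon}\quad\text{on }\Omega=[(1-\epsilon)\pi,(1+\epsilon)\pi].\tag{8}$$

Let $v_k=(-1)^k\psi_k$. Multiplication by $r$ widens the support of a Fourier transform by at most $\epsilon'$ on each side, and convolution with $G$ does not widen it. So the transform of $r\,\Upsilon^iv$ is supported in $\Omega$ for $0\le i\le j$. In particular, each $\Upsilon^iv$ has $R$-mean zero and equals $\mathcal T^iv$. Set
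$$u=\sqrt\Delta\,\frac{\mathcal T^jv}{\|\mathcal T^jv\|},\qquad P_n=(1+u)R,\qquad Q_n=(1-u)R.$$

**Step 2: membership in the class.** By Parseval's identity and (8),
$$\langle\mathcal Tv,v\rangle\ge\mu|rv|_2^2=c_0\mu\|v\|^2$$
for a constant $c_0>0$. The function $s\mapsto\log\langle\mathcal T^sv,v\rangle$ is convex, so its slope on $[1,\infty)$ is at least $\log(c_0\mu)$. Therefore
$$\|\mathcal T^jv\|\ge(c_0\mu)^\theta\|\mathcal T^{j-\theta}v\|,\qquad\|\mathcal T^jv\|\ge(c_0\mu)^j\|v\|.\tag{9}$$

The first inequality gives $u=\mathcal T^\theta f$ with $\|f\|^2\le c_0^{-2\theta}\Delta^\epsilon\le L^2$. By (8) and $r_k\le1$, we have $|\mathcal T^jv|_2\le\mu^{(1-3\epsilon)j}|v|_2$. The second inequality in (9) then gives
$$\|u\|_\infty\le|u|_2\le C\sqrt\Delta\,\mu^{-3\epsilon j}\le\Delta^{1/4}.\tag{10}$$
So $P_n$ and $Q_n$ are probability measures.

The nonzero eigenvalues of $\Upsilon$ are those of $\sum_kr_kK(\cdot,hk)\otimes K(\cdot,hk)$. Thus $\lambda_{2i}\le\sum_{|k|\ge i}r_k=O(e^{-i^p/2})$, and $\lambda_i\le\bar\lambda_i$ beyond a fixed index. The finitely many remaining eigenvalues are at most
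$$\operatorname{Tr}\mathcal T=1-\sum_{k,k'}r_kr_{k'}G_{k-k'}=O(h^2)\to0 .$$
Hence $(P_n,Q_n)\in\mathcal P_{\theta,\Delta}$.

**Step 3: proof of (i).** We have $F_u(\omega)=\widehat{ru}(h\omega)$, which vanishes for $|h\omega|<(1-\epsilon)\pi$. The probability that some drawn frequency lies outside this interval is at most
$$2l\mu^{(1-\epsilon)^2}\le2\Delta^{(\zeta-3\epsilon)/(2\theta)}\to0 .$$
This proves (i). From now on, assume that all frequencies lie in the interval.

**Step 4: the empirical signal is negligible.** One application of $\Upsilon$ multiplies $\sup_k|f_k|e^{|k|^q}$ by at most $\sum_kG_ke^{|k|}=n^{O(1)}$. Together with (9), this gives $|u_k|\le n^{O(1)}e^{-|k|^q}$.

Let $\mathcal K=\{k:r_k\ge n^{-1/2}\}$. Since $q>p$, the number $\varrho=\sup_{k\notin\mathcal K}|u_k|$ is smaller than every power of $1/n$.

Let $n_k$ count the $Z_i$ equal to $hk$. With probability tending to one, $n_k\ge nr_k/2$ for all $k\in\mathcal K$, and the sample occupies $O((\log n)^{1/p})$ atoms. The number of occupied atoms bounds the rank of $H$, so $\operatorname{Tr}H$ and $\|H\|_F^2$ are at most $n^{o(1)}$.

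Write $\mathbf u=(u(Z_i))_{i\le n}$. For $w\in\mathbb R^{2l}$, put $f_k=w^\top\big(\Phi(hk)-\frac1n\sum_i\Phi(Z_i)\big)$. Then $|f_k|\le2|w|$, and Step 3 gives $\sum_kr_ku_kf_k=0$. By (11) in the appendix,
$$\begin{aligned}\mathbf u^\top H\mathbf u&\le C_2\max_w\Big\{2\sum_k(n_k-nr_k)u_kf_k-\sum_kn_kf_k^2-n\lambda|w|^2\Big\}\\&\le2C_2\sum_{k\in\mathcal K}\frac{(n_k-nr_k)^2}{nr_k}u_k^2+\frac{16C_2n\varrho^2}\lambda .\end{aligned}$$
In the second line we completed the square in $f_k$ for $k\in\mathcal K$, and in $|w|$ for the remaining terms. The last sum has mean at most $|u|_2^2$, and $\lambda\ge n^{-b}$. By (10), $\mathbf u^\top H\mathbf u=O_{\mathbb P}(\Delta^{1/2})$.

**Step 5: proof of (ii).** Condition on $Z$ and the features. Draw uniform signs $\varepsilon_i$. Independently for each $i$, let $y_i=\operatorname{sign}(\mathbf u_i)$ with probability $|\mathbf u_i|$, and $y_i=\varepsilon_i$ otherwise. This gives $y$ its correct conditional law.

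The vector $\xi=y-\varepsilon-\mathbf u$ is centered, with $\mathbb E\xi_i^2\le2|\mathbf u_i|$. Writing $H^\circ$ for the off-diagonal part of $H$,
$$S(y)-S(\varepsilon)=\mathbf u^\top H^\circ\mathbf u+2\mathbf u^\top H^\circ(y-\mathbf u)+\xi^\top H^\circ(2\varepsilon+\xi).$$
The three terms are controlled as follows.

- The first has absolute value at most $\mathbf u^\top H\mathbf u+\|u\|_\infty^2\operatorname{Tr}H$.
- The second has second moment at most $8C_2\mathbf u^\top H\mathbf u+8\|u\|_\infty^2\|H\|_F^2$.
- The third has second moment $O(\|u\|_\infty\|H\|_F^2)$, because the pairs $(\xi_i,\varepsilon_i)$ are independent and centered.

Hence $|S(y)-S(\varepsilon)|\le\Delta^{1/10}$ with probability tending to one.

It remains to show that $S(\varepsilon)$ is spread out at this scale. Since all $|h\omega_i|\le\pi$, with probability tending to one we have
$$|\Phi(0)-\Phi(h)|^2\gtrsim h^2\,l^{-1}\sum_i\omega_i^2\ge h^3 .$$
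So for some $k\in\{0,1\}$, the rows of $\bar\Phi$ at the atom $hk$ have squared norm $\gtrsim h^3$. These rows are identical, $n_k\gtrsim n$, and $g_\lambda\ge C_1/2$ on $[0,1]$. Given the other signs, $S(\varepsilon)$ is therefore a quadratic polynomial in
$$V=n_k^{-1/2}\sum_{i:Z_i=hk}\varepsilon_i ,$$
with leading coefficient $\gtrsim h^3$.

The preimage of any interval of length $2\Delta^{1/10}$ consists of at most two intervals, of total length $O(\Delta^{1/20}h^{-3/2})=o(1)$. By the Berry–Esseen theorem, $V$ falls in this set with probability $o(1)$, uniformly over the interval.

The test rejects when $S(y)>\hat q$, where $\hat q$ is conditionally independent of $(y,\varepsilon)$. Its power is thus at most $\mathbb P(S(\varepsilon)>\hat q)+o(1)\le\alpha+o(1)$. ∎

## A Technical results

**Lemma A.1.** *For every $k\ge1$ and $\|v\|\le1$, there is $p(\omega)=\sum_{j\le k}c_je^{\mathrm i\langle\omega,x_j\rangle}$, with $x_j\in\mathbb R^d$ and $c_j\in\mathbb C$, such that*
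$$\int|F_v-p|^2d\Xi\le(k+1)\sum_{i>k}\nu_i .$$

*Proof.* The functions $\phi_x=e^{\mathrm i\langle\cdot,x\rangle}\in L^2(\Xi)$ have Gram kernel $K$. Let $D_k(\mathbf x)$ be the Gram determinant of $\phi_{x_1},\dots,\phi_{x_k}$, and let $V_{\mathbf x}$ be their span. Fredholm's formula gives $\int D_k\,dR^k=k!\,e_k$, where $e_k$ is the $k$th elementary symmetric function of $(\nu_i)$. Moreover,
$$D_{k+1}(\mathbf x,x)=D_k(\mathbf x)\operatorname{dist}^2(\phi_x,V_{\mathbf x}).$$

If $e_k>0$, averaging with weight $D_k$ shows that some $\mathbf x$ satisfies
$$\int\operatorname{dist}^2(\phi_x,V_{\mathbf x})\,dR(x)\le(k+1)\frac{e_{k+1}}{e_k}\le(k+1)\sum_{i>k}\nu_i .$$
The last step holds because the largest element of a set of $k+1$ indices exceeds $k$. If $e_k=0$, use the rank of $\Upsilon$ in place of $k$, and the integral is zero.

Since $F_v=\int v(x)\phi_x\,dR(x)$, the Cauchy–Schwarz inequality finishes the proof. ∎

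**Lemma A.2.** *Let $0<\epsilon\le\frac12$, and let $D$ be an integer with $(1-\epsilon)^D\le\epsilon$. Let $k\ge1$ and $M=(D+1)k$. If $t_j=\sum_{i\le k}c_iz_i^j$ with all $|z_i|=1$, then*
$$|t_0|\le\sqrt M\,e^{5\epsilon k}\max_{\epsilon k\le j\le M}|t_j| .$$

*Proof.* With $\rho=1-\epsilon$, define the polynomial of degree $D$
$$\chi(z)=\frac{1-z}{1-\rho z}\,(1-\rho^Dz^D).$$
It satisfies $\chi(0)=1$ and $\chi(1)=0$. On the unit circle, $|\chi|\le\frac2{1+\rho}(1+\epsilon)\le(1+\epsilon)^2$. Its reciprocal
$$\frac1{\chi(z)}=\Big(1+\frac{\epsilon z}{1-z}\Big)\frac1{1-\rho^Dz^D}$$
has nonnegative Taylor coefficients, and $1/\chi(1/2)\le(1+\epsilon)^2$.

Let $V(z)=\prod_{i\le k}\chi(\bar z_iz)$ and $r=\lceil\epsilon k\rceil$. Let $U$ be the Taylor polynomial of $1/V$ of degree $r-1$. The coefficients of $1/V$ are dominated by those of $\chi^{-k}$. Hence, on the unit circle,
$$|U|\le2^{r-1}\chi(1/2)^{-k}\le e^{3\epsilon k},\qquad|V|\le e^{2\epsilon k}.$$

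The product has the form $UV=1+\sum_{j=r}^Mw_jz^j$ and vanishes at every $z_i$. Thus $t_0=-\sum_{j=r}^Mw_jt_j$. By Parseval's identity, $\sum_j|w_j|\le\sqrt M\,e^{5\epsilon k}$. ∎

**Lemma A.3.** *Suppose $(A_2)$ holds. Let $E,E'$ be Borel sets, and let $\Theta\subset[\kappa,1]$ have at most $M$ elements, where $0<\kappa<1$. Suppose that for all $\omega\in E'$ and $\omega'\in\mathbb R^d$, some $t\in\Theta$ satisfies $(1-t)\omega+t\omega'\in E$. Then*
$$\Xi(E')^{1-\kappa}\le M\,\Xi(E).$$

*Proof.* We use the following facts about monotone transport (McCann, 1997, Sections 1 and 4). Given probability densities $f_0,f_1$ on $\mathbb R^d$, there is a convex function $\varphi$ whose gradient pushes $f_0$ to $f_1$. For each $t\in(0,1]$, the image of $f_0$ under $\Gamma_t=(1-t)\mathrm{id}+t\nabla\varphi$ has a density $f_t$. With $\nabla^2\varphi$ the Alexandrov Hessian,
$$f_0=(f_t\circ\Gamma_t)\det\big((1-t)I+t\nabla^2\varphi\big)\qquad f_0\text{-a.e.}$$

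Assume $\Xi(E')>0$. Let $f_1$ be the density of $\Xi$, and let $f_0=f_1\mathbf 1_{E'}/\Xi(E')$. The determinant above is at least $(\det\nabla^2\varphi)^t$. Using the identity at $t$ and at $1$, and then log-concavity, we get $f_0$-a.e.
$$f_t\circ\Gamma_t\le f_0^{1-t}(f_1\circ\Gamma_1)^t\le\Xi(E')^{t-1}\,f_1\circ\Gamma_t .$$
So for $\omega\sim f_0$ and $t\in\Theta$, we have $\mathbb P(\Gamma_t\omega\in E)\le\Xi(E')^{\kappa-1}\Xi(E)$. By hypothesis, these probabilities sum over $\Theta$ to at least one. ∎

**Lemma A.4.** *Suppose $(A_1)$ holds. Let $\delta'=\delta/7$, let $\mathcal N\ge\max\{1,\mathcal N_1(\lambda)\}$, and let $\mathcal E$ be as in (7). There is $C=C(\alpha,\delta,C_1,C_2)$ such that the test (4) has power at least $1-\delta$ whenever*

*(a) $\mathbb P(\mathcal E>\delta'\|u\|^2/4)\le\delta'$;*

*(b) $n\|u\|^2\ge C\sqrt{\mathcal N}$; and*

*(c) either $n\|u\|^2\ge C\mathcal N\|u\|_\infty^2$ or $n\lambda\ge C$.*

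*Proof.* Let $H_\lambda=\bar\Phi(\bar\Phi^\top\bar\Phi+n\lambda I)^{-1}\bar\Phi^\top\preceq I$. Then
$$C_1H_\lambda\preceq H\preceq C_2H_\lambda,\qquad x^\top H_\lambda x=\max_w\big\{2x^\top\bar\Phi w-|\bar\Phi w|^2-n\lambda|w|^2\big\}.\tag{11}$$

The map $W\mapsto\operatorname{Tr}W(W+\lambda I)^{-1}$ is concave and increasing. Given the features, $\mathbb E\hat\Sigma$ is dominated by the covariance of $\Phi$ under $R$, whose nonzero eigenvalues are those of $\mathcal T_l$. Also $\mathbb E\mathcal T_l=\mathcal T$. Two applications of Jensen's inequality give $\mathbb E\operatorname{Tr}H_\lambda\le\mathcal N$.

Put $U=n\|u\|^2$ and $\mathbf u=(u(Z_i))_{i\le n}$, and let $w$ attain the minimum in (7). We use five events:

1. $\mathcal E\le\delta'\|u\|^2/4$.
2. $\sum_i\big(u-J(w^\top\Phi)\big)^2(Z_i)+n\lambda|w|^2\le n\mathcal E/\delta'$.
3. $\big||\mathbf u|^2-U\big|\le U/4$.
4. $n^{-1}(\sum_i\mathbf u_i)^2\le U/4$.
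5. $\operatorname{Tr}H\le C_2\mathcal N/\delta'$.

For large $C$, each fails with probability at most $\delta'$. The first is (a). The third follows from Chebyshev's inequality, since $|u|\le1$ gives $\operatorname{Var}|\mathbf u|^2\le U$. The others follow from Markov's inequality.

Condition on $Z$ and the features, on these events. The centered vector $\bar{\mathbf u}$ has $|\bar{\mathbf u}|^2\ge U/2$. The columns of $\bar\Phi$ are centered, and centering does not increase norms. So (11) gives
$$\mathbf u^\top H\mathbf u\ge C_1\big(|\bar{\mathbf u}|^2-|\bar{\mathbf u}-\bar\Phi w|^2-n\lambda|w|^2\big)\ge C_1U/4 .$$
Since $H_{ii}\le4C_2/(n\lambda)$, condition (c) gives
$$\sum_iH_{ii}\mathbf u_i^2\le\min\Big\{\|u\|_\infty^2\operatorname{Tr}H,\ \frac{4C_2|\mathbf u|^2}{n\lambda}\Big\}\le\frac{C_1U}8 .$$
Thus $S(y)$ has conditional mean at least $C_1U/8$.

The off-diagonal part $H^\circ$ has operator norm at most $C_2$. So the conditional variance of $S(y)$ is at most
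$$4|H^\circ\mathbf u|^2+2\|H\|_F^2\le5C_2^2U+2C_2^2\mathcal N/\delta' .$$
By (b) and Chebyshev's inequality, $S(y)\ge t:=C_1U/16$ except with probability $\delta'$.

Each $S(\varepsilon^k)$ is centered with variance at most $2\|H\|_F^2$. The number of them that reach $t$ therefore has mean at most $2B\|H\|_F^2/t^2$. By (b) and Markov's inequality, this number is at most $\alpha B/2$ except with probability $\delta'$. Since $B\ge2/\alpha$, the test (4) then rejects. The seven failure probabilities sum to at most $\delta$. ∎
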